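# An Approximation Scheme for Multicommodity Rent-or-Buy in Planar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The *multicommodity rent-or-buy* (MROB) problem asks for a cheapest network that carries prescribed demands between given terminal pairs. Capacity on an edge is either rented per unit of flow, or bought outright at $M$ times the rental price. The best published approximation ratio that we know of is 5, even for planar graphs.

We give a randomized polynomial-time approximation scheme for MROB in undirected planar graphs. The demands and the factor $M$ are arbitrary and part of the input. This extends the scheme of Bateni, Hajiaghayi and Marx for planar Steiner forest, which is the case where no demand is smaller than $M$. Our algorithm splits the instance using budgeted moat growth, and it reduces each part to a routing problem in a graph whose minimal cuts have bounded size.

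## 1 Introduction

An instance of the *multicommodity rent-or-buy problem* (MROB) consists of an undirected graph $G=(V,E)$ with edge costs $c_e\ge 0$, terminal pairs $(s_1,t_1),\dots,(s_k,t_k)$ with demands $q_i>0$, and a number $M>0$. We must send $q_i$ units of flow from $s_i$ to $t_i$ for all $i$ at once. Renting edge $e$ costs $c_e$ per unit of flow. Buying it costs $Mc_e$ and allows unlimited use. We want to minimize the total cost.

Kumar, Gupta and Roughgarden [18] obtained the first constant-factor approximation. Gupta, Kumar, Pál and Roughgarden [15] introduced an approach based on random sampling and strict cost shares, which first gave ratio 12. Becchetti, Könemann, Leonardi and Pál [4] reached 6.828 by following the primal-dual Steiner forest algorithm with a phase in which each tree grows a moat until its budget is used up. Fleischer, Könemann, Leonardi and Schäfer [13] lowered the ratio to 5. In general graphs even the single-sink case is APX-hard, since it contains the Steiner tree problem. See [14] for an explicit hardness factor.

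If all demands are at least $M$, then MROB is the Steiner forest problem. For planar graphs, Bateni, Hajiaghayi and Marx [2] gave a polynomial-time approximation scheme (PTAS) for Steiner forest, building on the Steiner tree scheme of Borradaile, Klein and Mathieu [6]. Eisenstat, Klein and Mathieu [11] made it efficient. Planar facility location also has a PTAS [8]. On the other hand, prize-collecting Steiner forest, in which a pair may pay a fixed penalty instead of being connected, is APX-hard already in series-parallel graphs [3]. It is therefore not clear in advance whether the option of renting rules out a PTAS.

The known framework meets two obstacles. First, it starts from a subgraph that spans all terminals and can be bought for a constant times the optimum. For large $M$ there may be no such subgraph. Second, it ends with dynamic programming in a graph of bounded treewidth. MROB is NP-hard at treewidth 3 [2], and the states used in [2] record connectivity, whereas rent depends on distances. The same hardness prevents a direct use of Le's recent embedding into logarithmic treewidth [19], which gives schemes for problems that are solvable in time singly exponential in the treewidth.

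**Our Contribution.** We prove the following theorem.

**Theorem 1** *For every fixed $\varepsilon>0$ there is a randomized polynomial-time algorithm for MROB in planar graphs whose expected cost is at most $1+\varepsilon$ times the optimum.*

The degree of the polynomial depends on $\varepsilon$, and we make no attempt to optimize it. It does not depend on $M$ or on the demands.

Divide the objective by $M$ and call $w_i=\min\{1,q_i/M\}$ the *weight* of pair $i$. Let $\mathrm{opt}(I)$ be the optimum for a set $I$ of pairs, let $\mathrm{opt}$ be the optimum for all pairs, and let $d$ denote distance in $G$. An *anchor* for $I$ is a connected subgraph $T$, possibly a single vertex. Its *anchor cost* is
$$\mathrm{anc}(I,T)=c(T)+\sum_{i\in I}w_i\bigl(d(s_i,T)+d(t_i,T)\bigr).$$
This is an upper bound on $\mathrm{opt}(I)$. Theorem 1 follows from two results.

**Theorem 2** *In any graph and for fixed $0<\varepsilon<1$, a randomized polynomial-time algorithm partitions the pairs into sets $I_j$ with anchors $T_j$ such that*
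$$\mathbb E\sum_j\mathrm{opt}(I_j)\le(1+O(\varepsilon))\,\mathrm{opt}\qquad\text{and}\qquad\mathbb E\sum_j\mathrm{anc}(I_j,T_j)=O(\mathrm{opt}/\varepsilon^8).$$

**Theorem 3** *Fix $0<\delta<1/10$. Given a planar instance and an anchor of anchor cost $A$ for its pairs, a deterministic polynomial-time algorithm finds a solution of cost at most $\mathrm{opt}+O(\delta A)$.*

The proof of Theorem 2 combines the two ingredients of [4], sampling and budgeted growth. For the latter we use the analysis in [2].

For Theorem 3 we buy and contract a cheap set of edges, as in Klein's framework [17]. We arrange that every *bond* (minimal edge cut) of the resulting network has bounded size. This is much stronger than bounded treewidth. Whatever edges an optimal solution buys, the set of vertices that prefer one given vertex to another is then cut off by a few edges. Consequently, nearly optimal routes have short local descriptions. The same fact lets us handle the terminals that are too light to be spanned.

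**Organization of this paper.** Section 2 collects the known results that we use. Section 3 proves Theorem 2. Section 4 states our main technical lemma and derives Theorems 3 and 1 from it, beginning with a simple case. The lemma is proved in Section 5.

## 2 Routings, budgeted growth and planar decompositions

We may assume that $G$ is connected, that its edge costs are positive, and that $d_i:=d(s_i,t_i)>0$ for all $i$. Let $n=|V|+k$. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

*Traffic* is a finite family of weighted walks. The *load* of an edge is the total weight that traverses it, and the *cost* of the traffic is $\sum_e c_e\min\{1,\mathrm{load}(e)\}$. This cost is monotone and subadditive. MROB asks for cheapest traffic that consists of one $s_i,t_i$-walk $R_i$ of weight $w_i$ for each $i$. For every edge set $F$, such traffic costs at most
$$c(F)+\sum_i w_i\,c(R_i\setminus F),\tag{1}$$
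and equality holds if $F$ is the set of edges of load at least 1. We call these edges *bought*. Splitting a demand never helps, since for fixed $F$ all of it can take one cheapest path.

The first tool is budgeted moat growth, in the form known as prize-collecting clustering.

**Theorem 4 (See [2, Section 3])** *Given budgets $\phi_v\ge0$ on the vertices, one can find in polynomial time a forest $F'$ with $c(F')\le2\phi(V)$ and the following property. For every subgraph $L$ there is a vertex set $X$ with $\phi(X)\le c(L)$ such that any two vertices outside $X$ that are connected in $L$ are also connected in $F'$.*

The second tool is the mortar graph. Cutting a plane graph open along a connected subgraph leaves one *brick* $B$ for each face of the subgraph. A brick includes its boundary cycle $\partial B$. We write $d_B$ for distance in $B$, and $d_P$ for distance along a path $P$.

**Theorem 5 (See [6], and [5, Section 3])** *Let $T$ be a connected subgraph of a plane graph, with at least one edge, and let $0<\xi<1/2$. One can find in polynomial time a connected subgraph $MG$ that contains $V(T)$ and costs $O(c(T)/\xi)$. The boundary vertices of each brick $B$ are covered by four boundary paths, the* long sides *$P_1,P_2$ and the* short sides *$Q_1,Q_2$, such that:*

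1. *$d_P(u,v)\le(1+\xi)d_B(u,v)$ for all vertices $u,v$ of a long side $P$.*
2. *There is a set $Y$ of $O_\xi(1)$ vertices of $P_1$ with $d_{P_1}(u,Y)\le d_B(u,P_2)$ for all $u\in V(P_1)$.*
3. *The short sides of all bricks have total cost $O(\xi\,c(T))$.*

In the terminology of [6], $P_1$ is the south side without its last vertex, $P_2$ is the north side, and $Q_1,Q_2$ are the east and west sides.

**Theorem 6 (See [12])** *A planar graph with a rooted spanning tree has an efficiently computable tree decomposition in which each bag is the union of at most three root paths. In particular, planar graphs of bounded diameter have bounded treewidth.*

A graph has *treedepth* at most $h$ if its vertices can be arranged in a rooted forest of height $h$ so that every edge joins a vertex to an ancestor. Its paths then have fewer than $2^h$ vertices.

**Theorem 7 (See [10])** *Fix $\gamma>0$. In a vertex-weighted planar graph one can find in polynomial time a set with at most a $\gamma$-fraction of the weight whose removal leaves treedepth $O_\gamma(1)$.*

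We recall a deterministic construction. Baker's layering [1] first reduces to bounded treewidth, and we pass to a chordal supergraph of the same treewidth. In a chordal graph each breadth-first layer has smaller treewidth. Moreover, the neighbors that a component of a layer has in the preceding layer form a clique. Delete the lightest residue class of layers modulo a large constant, and recurse in each remaining layer. Finally, hang the forest of each component below the deepest surviving vertex of its clique.

## 3 A reduction to anchored instances

We first prove a sampling lemma. We then give the algorithm for Theorem 2 and analyze it.

### 3.1 Sampling pairs

An *$\eta$-sample* contains, independently for each pair $i$, a Poisson number of copies of $i$ with mean $w_i/\eta$.

Suppose that each pair $i$ has a nonempty subset $U_i$ of a linearly ordered finite set $U$. The sets of the sampled copies form a hypergraph on $U$. Among the components of this hypergraph that meet $U_i$, the one with the smallest least element is the *home* of $i$. The next lemma is a leave-one-out argument in the spirit of strictness [15] and of Chan's proof [7] of the sampling lemma in [16].

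**Lemma 1** *For every $u\in U$, the pairs $i$ such that $u$ lies in $U_i$ but not in the home of $i$ have expected total weight at most $\eta$.*

**Proof:** Let $f(i,S)$ indicate this event for the sample $S$. For Poisson samples we have
$$\mathbb E\sum_i (w_i/\eta)f(i,S)=\mathbb E\sum_{j\in S}f(j,S-j).$$
Let $r$ be the least element in the component of $u$ with respect to $S$. If $f(j,S-j)=1$, then $u\in U_j$, and removing copy $j$ separates $u$ from $r$. In a shortest chain of sampled sets from $u$ to $r$, only the first set contains $u$. Hence at most one copy $j$ has this property. ■

### 3.2 The algorithm

The algorithm maintains *classes* of pairs, each with an anchor. It has three phases.

**[Sampling Phase]** Compute paths $R^0_i$ of expected cost $O(\mathrm{opt})$ as in [15]. Draw a 1-sample, and let $U=V$ and $U_i=V(R^0_i)$. Pairs with the same home form a class. Its anchor $T$ is the union of the sampled paths in that home, or the home itself if it is a single vertex.

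Let $r_i=d(s_i,T)+d(t_i,T)$. Call $i$ *short* if $d_i<2r_i$, and remove the short pairs from their classes. Since $d_i\le r_i+c(T)$, each remaining pair satisfies $d_i\le2c(T)$.

**[First Growth Phase]** Draw an $\varepsilon$-sample of the short pairs. Each copy $j$ adds budget $d_j/\varepsilon$ to $s_j$. Apply Theorem 4.

A short pair $i$ joins a component $T$ of the resulting forest if $d(s_i,T)\le2d_i$ and $d_i\le\phi(T)$, with ties broken arbitrarily. The pairs that join $T$ form a new class with anchor $T$. A short pair that can join no component is *lonely*. Each lonely pair is output on its own, with anchor $\{s_i\}$.

**[Second Growth Phase]** The *size* of a class is twice its anchor cost, plus $\phi(T)$ if it was formed in the previous phase. Thus the size is at least $d_i$ for every member $i$.

Starting from zero budgets, each class adds $\varepsilon^{-6}$ times its size to the budget of one vertex of its anchor, which we call its *root*. Apply Theorem 4 again. For each component of the forest, output the union of the classes rooted in it. Its anchor is the component together with the anchors of these classes.

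### 3.3 Analysis

Let $D=\sum_{i\text{ short}}w_id_i$, and let $\sigma$ be the total size of the classes.

**Lemma 2** *We have $\mathbb E D=O(\mathrm{opt})$ and $\mathbb E\sigma=O(\mathrm{opt}/\varepsilon^2)$.*

**Proof:** Let $F^0$ be the bought edges of the initial solution. The anchors of the sampling phase have expected cost at most $c(F^0)+\sum_iw_ic(R_i^0\setminus F^0)$.

The value $r_i$ is at most the cost of those edges of $R_i^0$ that have an end outside the home of $i$. By Lemma 1, each edge of $F^0$ is counted in this way with expected weight at most 2. Hence $\mathbb E\sum_i w_ir_i=O(\mathrm{opt})$, which bounds $\mathbb ED$.

The first growth phase uses expected total budget $D/\varepsilon^2$. A pair that joins $T$ has $d(s_i,T)+d(t_i,T)\le5d_i$. The bound on $\sigma$ follows. ■

**Lemma 3** *Let $I'$ be the set of pairs that are not lonely. Then*
$$\mathbb E\Bigl[\mathrm{opt}(I')+\sum_{i\notin I'}w_id_i\Bigr]\le(1+O(\varepsilon))\,\mathrm{opt}.$$

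**Proof:** Condition on the sampling phase. Fix optimal paths $R_i^*$ with bought edges $F^*$. For a short pair $i$, let $R_i$ be the initial part of $R_i^*$ of length exactly $d_i$. For the analysis we subdivide edges so that $R_i$ ends at a vertex. The conclusion of Theorem 4 is unaffected, because a partly covered edge does not connect its ends.

We have $d_i\le c(R_i^*\setminus F^*)+c(R_i\cap F^*)$. By (1) and Lemma 2, it suffices to show
$$\mathbb E\sum_{i\text{ lonely}}w_i\,c(R_i\cap F^*)=O(\varepsilon)\,(c(F^*)+D).\tag{2}$$

Define homes using the $\varepsilon$-sample and the sets $V(R_i)$. Let $L$ be the union of the sampled paths $R_j$, so that $\mathbb E\,c(L)\le D/\varepsilon$. Take $X$ from Theorem 4, and call a copy $j$ *spent* if $s_j\in X$. Then
$$\mathbb E\sum_{j\text{ spent}}d_j\le\varepsilon\,\mathbb E\,c(L)\le D.\tag{3}$$

An edge $e\in R_i\cap F^*$ is *good for $i$* if

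(a) both of its ends lie in the home of $i$, and

(b) $e\in R_j$ for some unspent copy $j$ with $d_j\le d_i$.

Suppose that a lonely pair $i$ has good edges. By (a), the copies that witness (b) for these edges start in one component of $L$. They therefore start in one component $T$ of the forest, and $d(s_i,T)\le 2d_i$. As $i$ is lonely, $\phi(T)<d_i$. So the good edges of $i$ have total cost at most $\varepsilon\phi(T)<\varepsilon d_i$. Good edges thus contribute at most $\varepsilon D$ to (2).

Now fix $e\in F^*$. By Lemma 1, the pairs for which $e$ violates (a) have expected weight at most $2\varepsilon$.

For (b), sort the short pairs with $e\in R_i$ by $d_i$, and represent them by consecutive intervals of lengths $w_i$ on a half-line. Their copies can be generated by a Poisson process of rate $1/\varepsilon$ on the half-line, with points $\tau_1<\tau_2<\cdots$. Put $\tau_0=0$. If $m_e$ of these copies are spent, then the intervals of all pairs that violate (b) end before $\tau_{m_e+1}$. Furthermore,
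$$\tau_{m_e+1}\le2\varepsilon(m_e+1)+\sup_{l\ge0}(\tau_l-2\varepsilon l).$$
The supremum is the maximum of a random walk whose steps have mean $-\varepsilon$ and variance $\varepsilon^2$, so its expectation is $O(\varepsilon)$. Finally, $\sum_ec_em_e\le\sum_{j\text{ spent}}d_j$. Multiplying by $c_e$, summing over $F^*$ and using (3) gives (2). ■

**Lemma 4** *The sets output in the second growth phase satisfy $\sum_j\mathrm{opt}(I_j)\le\mathrm{opt}(I')+O(\varepsilon^3\sigma)$.*

**Proof:** Let $R_i^*$ and $F^*$ now be optimal for $I'$, and note that $\mathrm{opt}(I')\le\sigma$. For the analysis only, draw an $\varepsilon^3$-sample of $I'$. Let $U$ consist of the vertices and the classes, and let $U_i$ consist of $V(R_i^*)$ and the class of $i$.

Let $L$ contain the anchors of all classes. For each sampled $j$, add $R_j^*$ and a shortest path from $s_j$ to its anchor. Then $\mathbb E\,c(L)=O(\sigma/\varepsilon^3)$. Call a class *spent* if its root lies in the set $X$ of Theorem 4. The spent classes have expected total size $O(\varepsilon^3\sigma)$.

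All unspent classes in one component of the hypergraph belong to the same output set. That set buys the edges of $F^*$ with both ends in the component. No edge is bought twice in this way. We route the pairs as follows.

- A spent class is served through its anchor. This costs at most its size.
- Any other pair whose class is not in its home rents a shortest path. As $d_i$ is at most the size of the class, Lemma 1 bounds the expected cost by $\varepsilon^3\sigma$.
- Every remaining pair follows $R_i^*$. It pays additional rent only on edges of $F^*$ with an end outside its home. By Lemma 1, this costs at most $2\varepsilon^3c(F^*)$ in expectation.

Some outcome of the sample gives the claimed bound. ■

The anchor costs of all output sets sum to $O(D+\sigma/\varepsilon^6)$. Lemmas 2–4 therefore prove Theorem 2.

## 4 An approximation scheme for anchored instances

From now on $G$ is planar and $T$ is an anchor of anchor cost $A\ge\mathrm{opt}$. A quantity is *bounded* if it is at most a computable function of $\delta$. Terminals of different pairs count as different, even if they share a vertex.

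**Definition 1** *A* portal instance *consists of a connected planar multigraph $N$ with edge costs, a* scale *$\rho_i$ for each pair, and a partition of the terminals into* groups. *All terminals in a group have the same scale.*

*A group $\Gamma$ has a nonempty set of* portals *$\Pi_\Gamma\subseteq V(N)$. It also has a* track, *which is the edge set of a connected subgraph of $N$ containing $\Pi_\Gamma$. Each terminal $x\in\Gamma$ has an* access cost *$\alpha(x,a)\ge0$ for each $a\in\Pi_\Gamma$. Some pairs with both terminals in one group are declared* close.

*In a solution, each pair $i$ chooses portals $a$ for $s_i$ and $b$ for $t_i$, pays $w_i(\alpha(s_i,a)+\alpha(t_i,b))$, and sends weight $w_i$ along an $a,b$-walk in $N$. A close pair may instead go* directly *and pay $w_id_i$. The cost of the solution is the sum of these payments and the cost of the traffic in $N$.*

The following lemma is proved in Section 5.

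**Lemma 5** *One can compute in polynomial time a portal instance with the following properties.*

1. *Its optimum is at most $\mathrm{opt}+O(\delta A)$. Every solution can be converted efficiently into a solution in $G$ at additional cost $O(\delta A)$.*
2. *The bonds of $N$ have bounded size.*
3. *We have $\sum_iw_i\rho_i\le3A$. Each group has a bounded number of portals. For a group of scale $\rho$, the distances in $N$ between its portals, its access costs, and the values $d_i$ of its close pairs are $O(\rho/\delta)$. Each edge lies on a bounded number of tracks of each scale.*
4. *One can compute a graph $\Omega$ of bounded treewidth that contains the vertex-edge incidence graph of $N$. Each nonempty track lies in a connected set of nodes of $\Omega$, the* scope *of its group. Each node lies in $O_\delta(\log n)$ scopes.*

### 4.1 Routing in $N$: A simple case

We first treat the case in which all portals are already chosen. Let $\beta\ge1$ bound the size of the bonds of $N$. It also bounds the bonds of every connected subgraph, since these extend to bonds of $N$.

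**Lemma 6** *Let $K$ be a connected subgraph of $N$, and let $d_\ell$ be its distance function under any edge lengths $\ell\ge0$. For vertices $x,y$ and $0<\lambda\le1$, one can remove $O(\beta/\lambda)$ edges so that*
$$\Delta(v)=d_\ell(v,x)-d_\ell(v,y)$$
*varies by at most $\lambda\,d_\ell(x,y)$ on each remaining component.*

**Proof:** The function $\Delta$ does not increase along a shortest path towards $x$, and it does not decrease along a shortest path towards $y$. So for $-d_\ell(x,y)\le\theta<d_\ell(x,y)$, the sets $\{\Delta\le\theta\}$ and $\{\Delta>\theta\}$ are both connected. The edges between them form a bond. Remove these bonds for $O(1/\lambda)$ evenly spaced values of $\theta$. ■

We now build a rooted forest of subgraphs of $N$. Its roots are the blocks of $N$, including bridges and loops. Each block $J$ has a *pivot* edge $e_J$, and its children are the blocks of $J-e_J$. Every edge of $N$ is the pivot of exactly one block. The next lemma is the planar case of an observation of Seymour (see [9]).

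**Lemma 7** *The pivots can be chosen so that the forest has height at most $\beta^2$.*

**Proof:** Let $J$ be a block with at least two edges, and let $C$ be a largest bond of $J$. We claim that all bonds of $J-C$ are smaller than $C$.

In the 2-connected dual of $J$, the set $C$ is a longest cycle. A bond of $J-C$ corresponds either to a cycle that meets $C$ in at most one vertex, or to a path that meets $C$ exactly in its two ends. The former is shorter than $C$, since two longest cycles in a 2-connected graph share at least two vertices. The latter is shorter than $C$, since an arc of $C$ completes it to a cycle.

Find $C$ by enumeration. Use edges of $C$ as pivots in $J$ and its descendants for as long as any remain, and then choose a new largest bond. The height is at most $\beta+(\beta-1)+\dots+1$. ■

A *rule* for a block $J$ with pivot $xy$ has two parts. The first is a set $C_J$ of boundedly many edges of $J$ that includes the pivot. The second assigns an action to each ordered pair of components of $J-C_J$. The actions are to *avoid* the pivot, to cross it from $x$ to $y$, and to cross it from $y$ to $x$. For two equal components the action must be to avoid. Each block has polynomially many rules.

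Rules define a walk for every *request* $(u,v)$, as follows. For a block $J$ of a connected graph, let $\pi_J(u)$ be the vertex at which all paths from $u$ enter $J$. The graph passes the request $(\pi_J(u),\pi_J(v))$ to each of its blocks $J$ and concatenates the answers.

A block with at least two edges answers a request $(u,v)$ according to its rule. It either passes $(u,v)$ to $J-e_J$, or it crosses the pivot, say from $x$ to $y$, and passes $(u,x)$ and $(y,v)$ to $J-e_J$. A bridge is crossed exactly when $u\ne v$, and a loop is never used. Let $R(a,b)$ be the resulting walk for the request $(a,b)$ in $N$. Note that $R(a,a)$ is empty.

**Lemma 8** *For all edge lengths $\ell\ge0$ there are rules such that, for all $a,b$, the $\ell$-length of $R(a,b)$ is at most $1+O(\delta)$ times the $\ell$-distance from $a$ to $b$.*

**Proof:** Let $\lambda=\delta/\beta^2$. Consider a block $J$ with at least two edges and pivot $e=xy$, and let $d_\ell$ denote distance in $J-e$. We give a rule that loses a factor of at most $1+3\lambda$ if the requests to $J-e$ are answered by shortest paths. Induction and Lemma 7 then complete the proof.

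Apply Lemma 6 in $J-e$ to $x$ and $y$, obtaining an edge set $C_1$. Let $W$ consist of $x$, $y$ and the ends of the edges in $C_1$. Let $C_J$ consist of $e$, $C_1$, and the sets given by Lemma 6 for all pairs of vertices in $W$.

If $u$ and $v$ lie in one component of $J-e-C_1$, we avoid $e$. To see that this loses little, put $z=d_\ell(u,x)+d_\ell(y,v)$. By the triangle inequality, both $d_\ell(u,v)$ and $d_\ell(x,y)$ are at most
$$\tfrac12\bigl(d_\ell(u,x)+d_\ell(u,y)+d_\ell(v,x)+d_\ell(v,y)\bigr)=z+\tfrac12(\Delta(v)-\Delta(u))\le z+\tfrac\lambda2 d_\ell(x,y).$$
Hence $d_\ell(u,v)\le(1+\lambda)z$. The other direction of crossing is symmetric.

Otherwise, every $u,v$-path meets $W$. Their distance in $J$ is then the least value
$$\mathrm{val}(o)=d_\ell(u,p)+g+d_\ell(p',v)$$
of an option $o=(p,p',g)$. Here the options are $(x,y,\ell_e)$, $(y,x,\ell_e)$, and $(p,p,0)$ for $p\in W$.

Fix a representative vertex in each component of $J-C_J$. Take the action of the option $o=(p,p',g)$ that is best for the representatives of $u$ and $v$. Let $o^*=(q,q',g^*)$ be best for $u$ and $v$ themselves. Evaluating both options at $(u,v)$, the choice of $C_J$ and the triangle inequality give
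$$\mathrm{val}(o)-\mathrm{val}(o^*)\le\lambda\bigl(d_\ell(p,q)+d_\ell(p',q')\bigr)\le\lambda\bigl(\mathrm{val}(o)+\mathrm{val}(o^*)\bigr).$$
Thus $\mathrm{val}(o)\le(1+3\lambda)\mathrm{val}(o^*)$. ■

Let $C_J^+$ be the union of the sets $C_{J'}$, where $J'$ ranges over $J$ and its ancestors.

**Lemma 9** *The number of times that $R(a,b)$ uses $e_J$ is determined by the rules of $J$ and its ancestors, together with the components of $N-C_J^+$ that contain $a$ and $b$.*

**Proof:** No other rules affect the requests that reach $J$. Replace $a$ by a neighbor across an edge $g\notin C_J^+$, and compare the two runs.

We claim that $J$ and each of its ancestors receive the same number of requests in both runs, and that corresponding request ends are either equal or the two ends of $g$, with $g$ in that block. Indeed, projection onto a block preserves the ends of $g$ if the block contains $g$, and identifies them otherwise. Since $g\notin C_J^+$, the block takes the same actions in both runs, and $g$ is not its pivot. The claim follows by induction from the root. The same argument applies to $b$. ■

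With fixed portals, the load of $e_J$ therefore depends only on the rules along one root path of the forest. Exhaustive recursion finds the best rules in polynomial time. Lemma 8, applied with length zero on the edges bought by an optimal solution, shows that they are nearly optimal.

### 4.2 Routing in $N$: The general case

We must also choose the portals. The best portal for $s_i$ depends on $t_i$, which may be anywhere in the graph. Nevertheless, a bounded number of alternatives per group is enough.

The *items* of a group are its close pairs and its remaining terminals. A *plan* for the group makes a choice for every item. For a terminal this is a portal. For a close pair it is two portals or the direct option.

Given lengths $0\le\ell\le c$ on $N$ with distance function $d_\ell$, the *value* of portals $a,b$ for pair $i$ is
$$\alpha(s_i,a)+d_\ell(a,b)+\alpha(t_i,b).$$
The direct option has value $d_i$. Let $\mu_i(\ell)$ be the least value available to pair $i$.

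**Lemma 10** *One can compute a bounded list of plans for each group with the following property. For all $0\le\ell\le c$, some choice of one plan from each list gives total weighted value at most $\sum_iw_i\mu_i(\ell)+O(\delta A)$.*

**Proof:** At scale $\rho$, round the access costs and the values $d_i$ of close pairs to multiples of $\delta\rho$. Number the portals of each group $\Gamma$, and let $a_\Gamma$ be the first.

The *type* of an item records whether it is a source, a sink or a close pair. It also records all rounded data of its pair, with access costs indexed by portal number. There are boundedly many types. Fix a rooted spanning tree of $N$, and order the groups by the preorder position of $a_\Gamma$, breaking ties in a fixed way.

Fix $\ell$. We first describe nearly optimal *ideal* choices. By Lemma 6, each group $\Gamma$ of scale $\rho$ has a bounded edge set $C_\Gamma$ such that every function
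$$v\mapsto d_\ell(a,v)-d_\ell(a_\Gamma,v),\qquad a\in\Pi_\Gamma,$$
varies by at most $\delta\rho$ on each component of $N-C_\Gamma$. Fix a representative in each of these components. Say that $\Gamma$ *splits* a group of the same scale if the track of that group meets $C_\Gamma$. Each group splits boundedly many groups.

A close pair takes its best option for the rounded data. Now let $i$ be any other pair, with $s_i\in\Gamma$ and $t_i\in\Gamma'$. If each of the two groups splits the other, then $i$ also takes its best option for the rounded data.

Otherwise, let $v$ represent the component of $a_{\Gamma'}$ in $N-C_\Gamma$, and let $v'$ represent the component of $a_\Gamma$ in $N-C_{\Gamma'}$. Using rounded costs, choose $a$ to minimize $\alpha(s_i,a)+d_\ell(a,v)$, and choose $b$ to minimize $\alpha(t_i,b)+d_\ell(b,v')$. By symmetry, assume that $\Gamma$ does not split $\Gamma'$. For any portals $a,b$ we have
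$$d_\ell(a,b)=d_\ell(a_\Gamma,a_{\Gamma'})+\bigl[d_\ell(a,b)-d_\ell(a_\Gamma,b)\bigr]+\bigl[d_\ell(b,a_\Gamma)-d_\ell(a_{\Gamma'},a_\Gamma)\bigr].$$
All of $\Pi_{\Gamma'}$ lies in the component of $v$. So replacing $b$ by $v$ changes the first bracket by at most $\delta\rho$. Replacing $a_\Gamma$ by $v'$ changes the second bracket by at most $\delta\rho$. Hence the two separate minimizations lose only $O(\delta\rho)$.

Break all ties by portal number. For close pairs of one type in $\Gamma$, the ideal choice is then constant. For terminals of one type in $\Gamma$, it depends only on the group of the partner. Along our order of the groups, it changes at most $\nu$ times, where $\nu$ is bounded and independent of $\ell$. This holds because deleting $C_\Gamma$ cuts the preorder into boundedly many intervals, each within one component, and because $\Gamma$ splits boundedly many groups.

We can now define the lists without knowing $\ell$. Sort the items of each type by the group of the partner. Cut the sequence into $O(\nu/\delta^2)$ consecutive *bundles*, each of which is a single item or has at most a $\delta^2/\nu$ fraction of the weight of the type. List all plans that are constant on every bundle.

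The ideal choice is constant on all but $\nu$ bundles of each type. So some listed plan deviates from it on at most a $\delta^2$ fraction of the weight. A deviation raises a value by $O(\rho/\delta)$. The total loss is $O(\delta)\sum_iw_i\rho_i=O(\delta A)$. ■

**Proof of Theorem 3:** We first show that some choice of rules and listed plans is nearly optimal. Let $F$ be the set of edges of $N$ bought by an optimal solution of the portal instance. Let $\ell$ be zero on $F$ and equal to $c$ elsewhere. Then
$$c(F)+\sum_iw_i\mu_i(\ell)\le\mathrm{opt}+O(\delta A).$$
By (1), the rules of Lemma 8 and the plans of Lemma 10 give a solution of cost $\mathrm{opt}+O(\delta A)$.

It remains to find the best rules and plans. We use two kinds of variables.

- The variable of a group is one of its listed plans.
- The variable of a block $J$ is a rule, together with a listed plan for every group whose track meets $C_J$.

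Each edge lies on $O_\delta(\log n)$ tracks, so a block variable has polynomially many values. Whenever $J$ shares an edge with the track of $\Gamma$, we require that any plan for $\Gamma$ recorded at $J$ agrees with the variable of $\Gamma$.

The access and direct payments are sums of functions of single group variables. The load of $e_J$ is a function of the variables of $J$ and its ancestors. Indeed, if the track of a group meets $C_J^+$, then these variables record its plan. If not, then all its portals lie in one component of $N-C_J^+$, and by Lemma 9 the choice among them is irrelevant. In the latter case its close pairs put no load on $e_J$, whether or not they go directly.

We also give scopes in $\Omega$ to the blocks. Choose a root vertex of $N$. Project it onto the blocks of $N$, and then successively onto their children, to obtain a root vertex for each block. The scope of $J$ consists of its edges and its vertices other than its root. This set is connected. The scopes of sibling blocks are disjoint and lie within the scope of their parent. Hence each node of $\Omega$ lies in at most $\beta^2$ block scopes.

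Take a tree decomposition of $\Omega$ of bounded width, and replace each bag by the set of variables whose scopes meet it. Since scopes are connected, the bags that contain a given variable form a subtree. The variables of each constraint and each cost term have a common node in their scopes, so they appear together in some bag. Groups with empty tracks are optimized on their own.

Each bag holds boundedly many block variables and $O_\delta(\log n)$ group variables. It therefore has $n^{O_\delta(1)}$ assignments, and dynamic programming finds the optimum in polynomial time. Lemma 5 converts it into a solution in $G$. ■

**Theorem 1 (restated)** *For every fixed $\varepsilon>0$ there is a randomized polynomial-time algorithm for MROB in planar graphs whose expected cost is at most $1+\varepsilon$ times the optimum.*

**Proof:** Apply Theorem 2, solve each part by Theorem 3 with $\delta=\varepsilon^9$, and combine the solutions. The expected cost is $(1+O(\varepsilon))\mathrm{opt}$.

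Exact Poisson sampling takes expected polynomial time. To get a worst-case bound, we abort runs that exceed $k/\varepsilon$ times the expected time bound. In that event we rent shortest paths for all pairs, which costs at most $k\cdot\mathrm{opt}$. Rescaling $\varepsilon$ proves the theorem. ■

## 5 Constructing the portal instance

We deal first with the paths from the terminals to a mortar graph. We then simplify the traffic inside the bricks, and finally we contract.

### 5.1 Observations: Light terminals

Let $\rho_i$ be the least number of the form $2^jA/k$, with $j\ge0$ an integer, that is at least $d(s_i,T)+d(t_i,T)$. Then $\sum_iw_i\rho_i\le3A$. By attaching a new pendant edge of negligible cost if necessary, we assume that $T$ has an edge.

For a scale $\rho$, let $G_\rho$ be induced by the vertices within distance $\rho/\delta$ of $T$. Let $W_\rho$ be the total weight of the terminals of scale $\rho$. Contract $T$ in $G_\rho$, and apply Theorem 6 to a shortest-path tree rooted at $T$.

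Repeatedly select a lowest bag whose subtree still contains scale-$\rho$ terminals of total weight more than $\delta^2$, and discard the terminals in that subtree. At most $W_\rho/\delta^2$ bags are selected. Let $T^+$ consist of $T$ and the root paths of the selected bags, over all scales. Then $c(T^+)=O(A/\delta^3)$, and
$$\text{each component of }G_\rho-V(T^+)\text{ has scale-}\rho\text{ terminals of total weight at most }\delta^2.\tag{4}$$

Apply Theorem 5 to $T^+$ with $\xi=\delta^4$. The short sides have total cost $O(\delta A)$, and $c(MG)=O_\delta(A)$. Choose $\gamma>0$, depending only on $\delta$, so that $\gamma\sum_Bc(\partial B)\le\delta A$.

Assign each terminal $x$ to a brick that contains it. If $x$ lies on $MG$, fix one of its boundary copies. A terminal of scale $\rho$ is within distance $\rho$ of the boundary of its brick. Declare pair $i$ *close* if its terminals have the same brick $B$ and $d_B(s_i,t_i)\le\rho_i/\delta$.

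**Lemma 11** *There is a solution of the following form. Some close pairs rent shortest paths. Each terminal of every other pair $i$ rents a path of length at most $\rho_i/\delta$ within its brick to a boundary vertex, and the two boundary vertices are joined by a* transit *walk in $G$. The rents and the cost of the transit traffic sum to at most $\mathrm{opt}+O(\delta A)$.*

**Proof:** Take optimal paths $R_i^*$ with bought edges $F^*$. A vertex $v$ is a *stop* for scale $\rho$ if it lies on $MG$ or if $d(v,T)\notin(\delta\rho,\rho/\delta]$. The *lead* of a terminal is the part of its path up to the first stop. A path without stops counts as a single lead.

A vertex fails to be a stop for only $O(\log(1/\delta))$ scales. By (4), the leads therefore put load $O(\delta^2\log(1/\delta))=O(\delta)$ on each edge. Paying rent for all leads separately thus costs an additional $O(\delta)c(F^*)$. The remaining parts of the paths form the initial transit traffic.

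Suppose that $R_i^*$ has no stop. If its length is at most $\rho_i/\delta$, then $i$ is close and rents a shortest path. Otherwise both terminals rent paths to nearest boundary vertices. The transit walk consists of these two paths and $R_i^*$. The extra length is at most $4\rho_i\le4\delta\,c(R_i^*)$.

Now consider a lead of scale $\rho$ that ends at a stop $v$. If it is longer than $\rho/(2\delta)$, the terminal rents a path to a nearest boundary vertex. The transit walk returns along this path and then follows the lead. The extra length is at most $2\rho$, which is at most $4\delta$ times the length of the lead.

If the lead is not that long, then $d(v,T)\le\rho/\delta$. Since $v$ is a stop, it is within distance $\delta\rho$ of the boundary. We extend both the lead and the transit walk to the boundary, at extra length at most $2\delta\rho$.

The weighted extra lengths sum to $O(\delta A)$. ■

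### 5.2 Observations: Traffic inside a brick

Fix a brick $B$. Let $p=c(\partial B)$ and $q=c(Q_1)+c(Q_2)$. Different sides of $B$ can come near each other in only a few places.

**Lemma 12** *One can find boundedly many subpaths of the sides, called* corners, *of total cost $O(q)$, and a bounded set of* marked *vertices on them. The short sides are corners, and every corner contains a marked vertex.*

*If $u$ and $v$ lie on different sides and $r=d_B(u,v)$, then there are marked vertices $u'$ and $v'$ on these respective sides with $d_B(u',v')\le2r$. Moreover, $u$ either shares a corner with $u'$ or is within distance $6r$ of $u'$ along its side. The same holds for $v$ and $v'$.*

**Proof:** Mark each vertex of $Y$ and a vertex of $P_2$ nearest to it, and make each of these vertices a corner. For $u\in P_1$ and $v\in P_2$, let $u'\in Y$ satisfy $d_{P_1}(u,u')\le r$, and let $v'$ be its marked partner. Then $d_B(u',v')\le2r$, so $d_B(v,v')\le4r$ and $d_{P_2}(v,v')\le6r$.

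For each long side $P$ and short side $Q$, mark a closest pair $u'\in P$, $v'\in Q$. The vertices within distance $6c(Q)$ of $u'$ along $P$ form a corner. For $u\in P$ and $v\in Q$ we have
$$d_P(u,u')\le2\,(2r+c(Q))\le6\max\{r,c(Q)\},$$
as required. Finally, mark a closest pair of vertices of $Q_1$ and $Q_2$. ■

Let $m$ be the number of marked vertices, and put $\theta_1=\gamma p/m^2$ and $\theta_0=\theta_12^{-\lceil1/\delta\rceil}$. On each long side, choose a maximal set of vertices whose pairwise distances along the side exceed $\theta_0$. These vertices and the marked vertices are the *gates* of $B$. Their number is bounded.

**Lemma 13** *Consider traffic of cost $C$ on the interior edges of $B$ whose walks start and end on $\partial B$. It can be rerouted so that every walk is a concatenation of boundary walks and gate-to-gate walks in $B$. The costs of these two kinds of traffic sum to at most*
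$$(1+O(\delta))\,C+O(\gamma p+q).$$

**Proof:** View the edges as line segments. For a long side $P$, let $h_P(x)=d_B(x,V(P))$. Position along $P$ is a $(1+\delta)$-Lipschitz function on $V(P)$ with respect to $d_B$. Extend it to all points of $B$ with the same Lipschitz constant, and truncate it to $[0,c(P)]$. This gives a $(1+\delta)$-Lipschitz map $f_P:B\to P$ that fixes $V(P)$.

For $\theta\in[\theta_0,\theta_1]$, call a point $x$ a *breakpoint* if $h_P(x)=\theta$ for some long side $P$. Let $\kappa(\theta)$ be the sum of $\min\{1,\mathrm{load}(x)\}$ over all breakpoints. Each $h_P$ has slope $\pm1$ along the edges, so $\int\kappa(\theta)\,d\theta\le2C$. Since $\int_{\theta_0}^{\theta_1}d\theta/\theta\ge(\ln2)/\delta$, we can choose $\theta$ so that $\theta\kappa(\theta)=O(\delta C)$ and no vertex is a breakpoint.

Cut the walks at the breakpoints. If $h_P\le\theta$ throughout a piece for some long side $P$, assign the piece to the first such side. Call the other pieces *deep*. The three kinds of pieces use disjoint segments, so their costs sum to $C$. Replace each piece assigned to $P$ by its image under $f_P$. By subadditivity, this raises the total cost by a factor of at most $1+\delta$.

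It remains to reconnect the ends of the pieces. There are three cases.

*A piece assigned to $P$ ends at a breakpoint $x$.* Some vertex of $P$ is within distance $\theta$ of $x$. Hence some gate $g$ on $P$ has $d_B(x,g)\le2\theta$ and $d_P(f_P(x),g)\le3\theta$. Go from $f_P(x)$ to $g$ along $P$, and then from $g$ to $x$ through $B$. All these connections together cost $O(\theta\kappa(\theta))=O(\delta C)$.

*A piece assigned to $P$ ends at an original end $v\notin V(P)$.* Let $u\in V(P)$ satisfy $d_B(u,v)\le\theta$, and take $u',v'$ from Lemma 12. Go from $f_P(v)$ to $u'$ along $P$, then to $v'$ through $B$, and then to $v$ along its side. The boundary parts stay within distance $8\theta$ of the corners. The other parts use at most $m^2$ fixed paths of length at most $2\theta$. Whatever their load, these connections cost $O(q+m^2\theta)=O(q+\gamma p)$.

*A deep piece ends at an original end $v$.* Then $v$ lies on a short side. Extend the piece along that side to a marked vertex, and return to $v$ by a boundary walk. This costs $O(q)$ in total.

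Now every passage through $B$ starts and ends at a gate. Every boundary walk starts and ends at a vertex, so it can be shortened to use whole edges only. ■

**Lemma 14** *One can compute a connected subgraph $K_B$ of $B$ that has boundedly many faces and contains a shortest path between any two gates. Any gate-to-gate traffic can be rerouted in $K_B$ at additional cost at most $\gamma p$.*

**Proof:** Let $g$ be the number of gates. Merge demands with the same ends, cap them at 1, and round them up to multiples of $\gamma/g^2$. This raises the optimum in $B$ by at most $\gamma p$. There are boundedly many rounded demand vectors.

For each vector, consider an optimal set of bought edges. Route the demands along cheapest paths, breaking ties by an infinitesimal perturbation. Any two of these paths are disjoint or meet in a single subpath. Their union therefore splits into boundedly many segments, each used by a fixed set of demands. Replacing each segment by a shortest path does not raise the cost. So we find an optimal routing by enumerating the ends of the segments and the sequence of segments used by each demand.

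Let $K_B$ be the union of these routings and of shortest paths between all gates, using one consistent tie-breaking rule for shortest paths. It is a union of boundedly many paths, any two of which meet in at most one subpath. Hence it has boundedly many faces. ■

### 5.3 Proof of Lemma 5

**The network.** Apply Theorem 7 to the dual of $MG$, giving each brick its perimeter as weight. Call the removed bricks *solid*. Their total perimeter is at most $\delta A$. Let $Z$ consist of their boundary edges and the edges of all corners. Then $c(Z)=O(\delta A)$.

As in the brick-copy construction of [6], draw a copy of $K_B$ inside the face of each non-solid brick $B$. Join each gate to its copy by an edge of cost zero. Let $H$ be the resulting connected plane graph. We obtain $N$ from $H$ by contracting $Z$, keeping loops and parallel edges.

**Portals and groups.** If $\rho_i\ge c(MG)/\delta$, call pair $i$ *remote*. We declare a remote pair close and give it a group of its own. This group has an empty track and one portal, the image of any vertex of $MG$. The other pairs have $O_\delta(\log n)$ different scales.

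For each scale $\rho$ and each long side, fix a *net*: a maximal set of vertices whose pairwise distances along the side exceed $\delta\rho$. A terminal $x$ of scale $\rho$ *sees* the net vertices and short-side vertices of its brick $B$ that are within $d_B$-distance $3\rho/\delta$ of $x$. Its portals are their images in $N$. In a close pair, $t_i$ uses the portals of $s_i$ instead. Terminals with the same brick, scale and portal set form a group.

In all groups, $\alpha(x,a)$ is the distance in $G$ from $x$ to the set of vertices of $MG$ that are contracted into $a$.

A group with one portal has an empty track. For any other group, pick a member whose own view defines the portal set. If it sees only one long side, the track consists of the edges outside $Z$ on the subpath spanning the vertices that it sees. Otherwise we call the group *mixed*, and its track is $\partial B\setminus Z$.

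**Property 1.** Start with the solution of Lemma 11. Let remote pairs go directly. This adds at most $c(MG)\le\delta\rho_i$ to the length for which they pay rent.

Move each remaining access point on a long side to a net vertex, and extend the transit walk accordingly. This adds length at most $2\delta\rho_i$ per terminal. Every access point now gives a portal of its terminal.

Split the transit walks into edges of $MG$ and passages through the interiors of bricks. Apply Lemmas 13 and 14 in each non-solid brick. In a solid brick, route along the contracted boundary instead. The interiors of the bricks are edge-disjoint, so the resulting solution costs $\mathrm{opt}+O(\delta A)$.

Conversely, a solution of the portal instance lifts to $G$ once we buy $Z$. Identifying copies of an edge does not raise its cost.

**Property 2.** Let $H^\circ$ be the dual of $H$ without the duals of the edges in $Z$. Solid bricks are isolated vertices of $H^\circ$. Every other brick is divided into boundedly many faces of $H$. Hence $H^\circ$ has bounded treedepth, and its paths and cycles have bounded length. A bond of $N$ is a bond of $H$ that avoids $Z$, and so it is a cycle of $H^\circ$.

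**Property 3.** The vertices that a terminal sees on one long side span length $O(\rho/\delta)$, so there are $O(1/\delta^2)$ of them. Each short side gives at most one portal.

For portals from different sides, Lemma 12 gives a path of length $O(\rho/\delta)$ in $N$. Here we use that the corners are contracted and that $K_B$ preserves distances between marked vertices. The bounds on access costs and on $d_i$ follow from the definitions.

In a mixed group, Lemma 12 places each seen vertex in a corner or within distance $O(\rho/\delta)$ of a marked vertex along its side. For a given brick and scale, this leaves boundedly many possible portals, and hence boundedly many mixed groups.

Consider any other group whose defining subpath contains a given vertex of $\partial B$. Its portals come from net vertices within distance $O(\rho/\delta)$ of that vertex along the side. There are again boundedly many such groups per scale. Each edge of $MG$ occurs twice on brick boundaries, so it lies on boundedly many tracks of each scale.

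**Property 4.** Subdivide each edge of $H$ outside $Z$ by an *edge node*. In each face, add a *face node* adjacent to the edge nodes of that face. Also join edge nodes that are consecutive around the face, skipping the edges of $Z$. Finally, contract $Z$. The result is a planar graph $\Omega$ that contains the incidence graph of $N$.

For a component of $H^\circ$, consider its edge nodes and all edges of $\Omega$ incident with them. This subgraph has bounded diameter. By Theorem 6, it has bounded treewidth.

Any two components of $H^\circ$ are separated by a cycle of $H$ that lies in $Z$. This cycle is contracted to a single node of $\Omega$. So no cycle of $\Omega$ contains edge nodes from two components, and each block of $\Omega$ lies in one of the subgraphs above. Thus $\Omega$ has bounded treewidth.

If a nonempty track comes from a boundary subpath that contains no gate, then its edges are consecutive on one face of $H$. They form a connected set in $\Omega$, which we take as the scope.

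For any other nonempty track, we add all face nodes inside its brick and all edge nodes strictly inside that brick. These nodes form a connected set that is adjacent to every edge of the track. A brick has boundedly many gates, so only boundedly many groups per brick and scale receive this enlarged scope.

Each node of $\Omega$ therefore lies in boundedly many scopes of each scale, and in $O_\delta(\log n)$ scopes overall. This completes the proof of Lemma 5. ■
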